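# Between Softmax and Sparsemax: The Minimax Regret Exponent of Finite Stackelberg Games with a Tsallis Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader facing a myopic follower regularized by Shannon entropy can learn to commit with $\tilde O(\sqrt T)$ regret. We show that this guarantee does not extend to general strongly convex regularizers, even with one state and finitely many actions. We consider finite Markov Stackelberg games with $n$ leader actions, $m$ follower actions and rewards in $[0,1]$. The myopic follower uses the Tsallis entropy of known order $\alpha\in(1,2]$, with known rationality $\eta$. Let $p=1/(\alpha-1)$ and $k=\min\{n-1,m-2\}$. If the leader commits to ordinary mixed strategies, $\alpha<2$, and $\eta>p(m-1)^{-1/p}$, the minimax expected regret is
$$\tilde\Theta\big(T^{\max\{1/2,\;k/(k+2p)\}}\big),$$
with all parameters other than $T$ held fixed. It is $\tilde\Theta(\sqrt T)$ if $\alpha=2$, if $\eta$ is at most the threshold, or if commitments may depend on the follower's action. Thus the square-root rate holds in all finite games for the Shannon and quadratic regularizers, and for no Tsallis entropy between them. Our upper bounds are statistical: we do not claim an efficient algorithm.

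## 1 Introduction

In a Stackelberg game, a leader announces a policy and a follower reacts to it. If the leader cannot observe the follower's rewards, she must learn his incentives from the actions that her announcements provoke. Regularizing the follower's objective makes this easier, because his response then varies continuously with his rewards.

With Shannon entropy as the regularizer, the response is a softmax and $\tilde O(\sqrt T)$ regret is attainable (Chen et al., 2023; W. Zhang, 2026). The paper introducing Planning after Estimation (Anonymous, n.d.), which we call the PES paper, gives such a bound under general function approximation. It defines the follower through an arbitrary strongly convex regularizer, analyzes the Shannon case, and leaves the others to future work. This raises the following question:

*Does strong convexity of the follower's regularizer suffice for $\sqrt T$ regret, and if not, what is the right rate?*

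We show that it does not suffice, and we find the rate for the Tsallis entropies of order $\alpha\in(1,2]$. This family connects Shannon entropy ($\alpha\to1$) to the quadratic regularizer ($\alpha=2$). For a finite game with $n,m\ge2$ actions and rewards in $[0,1]$, put
$$p=\frac1{\alpha-1},\qquad k=\min\{n-1,m-2\},\qquad \eta_c=p(m-1)^{-1/p}.\tag{1.1}$$
Call a commitment *ordinary* if it is a mixed strategy, and *contingent* if that strategy may depend on the follower's action. For a myopic follower with known $\alpha$ and $\eta$, Theorems 1 and 2 give the following rates. They hold up to logarithms and constants depending on the parameters other than $T$.

| Commitments | Follower | Minimax regret |
|---|---|---|
| Ordinary | $1<\alpha<2$, $\eta>\eta_c$ | $T^{\max\{1/2,\;k/(k+2p)\}}$ |
| Ordinary | $1<\alpha<2$, $\eta\le\eta_c$ | $\sqrt T$ |
| Ordinary | $\alpha=2$, any $\eta$ | $\sqrt T$ |
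| Contingent | $1<\alpha\le2$, any $\eta$ | $\sqrt T$ |

For example, take ordinary commitments, $n=m=20$ and $\eta=1$. The exponent is $1/2$ near $\alpha=1$ and $9/11$ at $\alpha=3/2$. It tends to $9/10$ as $\alpha\uparrow2$, then drops to $1/2$ at $\alpha=2$. For any fixed $\alpha\in(1,2)$ and $\eta>0$, it tends to one as both action sets grow.

The lower bounds use one-step, one-state games with known leader rewards. With one-hot features, these are linear games in the sense of Definition 2 of the PES paper. Hence no algorithm can extend that paper's guarantee for linear games to all strongly convex regularizers.

The obstruction is geometric. A Tsallis follower ignores actions whose scores lie below a threshold. For $1<\alpha<2$, the threshold can be a strongly convex function of the leader's mixed strategy. An unknown linear score can exceed it only on a small cap, which the leader must find by search. For $\alpha=2$ the threshold is piecewise linear, and for Shannon entropy no action is ignored.

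## 2 Related Work

**Online Stackelberg Games.** Wu et al. (2022) recover payoffs from logit responses. Chen et al. (2023) and the PES paper bound regret against a logit follower in Markov games. The sharpest result we know is that of W. Zhang (2026), who obtains the minimax leading term $\tilde O(dH^{3/2}\sqrt T)$ in finite linear games. That work also proves lower bounds for the cost of locating favorable responses. For a fixed game size and rationality, this cost does not change the exponent $1/2$. Our lower bound does change it. For exact best responses, see the query bounds of Peng et al. (2019) and Bacchiocchi et al. (2025).

**Hidden Caps and Sparse Responses.** Hiding a reward in a small cap is the idea behind the ReLU bandit lower bound of Dong et al. (2021). Zhao et al. (2023) transfer it to a best-responding follower. Their caps come from a spherical set of infinitely many leader actions. Our action sets are finite, and the curvature comes from the follower's regularizer. The response maps we study are known as sparsemax (Martins & Astudillo, 2016) and entmax (Peters et al., 2019). We know of no earlier minimax rates for learning to commit against them.

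**Estimation and Exploration.** Our upper bound follows the estimation-to-decisions approach of Foster et al. (2021). This includes their combination of policy covers with the inverse gap weighting of Abe & Long (1999). We also use tempered posteriors (T. Zhang, 2006), barycentric spanners (Awerbuch & Kleinberg, 2008), and polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975). W. Zhang (2026) exploits commitments of small support in the logit case. The main new step in our upper bound is to test a Tsallis response model, at the optimal cost, using only commitments that are nearly optimal for that model.

## 3 Preliminaries

**Notation.** Write $D^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$. For probability vectors,
$$D^2\le\|q-q'\|_1\le2D,\qquad q_i\le2q_i'+2D^2.$$
The first inequality holds for all nonnegative vectors. Positive constants $c,C$ depend only on $(|\mathcal S|,n,m,H,\alpha,\eta)$ and may change between lines.

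### 3.1 Markov Games with a Tsallis Follower

**Problem Settings.** The game has a finite state space $\mathcal S$, a fixed initial state, horizon $H$, and action sets $\mathcal A=[n]$ and $\mathcal B=[m]$ with $n,m\ge2$. The leader's rewards $u_h(s,a,b)$ and the follower's rewards $r_h(s,a,b)$ lie in $[0,1]$. Transitions are given by $P_h(\cdot\mid s,a,b)$.

A contingent commitment is a tuple $x=(x^b)_{b\in\mathcal B}\in\Delta(\mathcal A)^m$. The follower draws $b$, and the leader draws $a\sim x^b$. An ordinary commitment has all $x^b$ equal, and we identify it with a point of $\Delta(\mathcal A)$. A policy assigns a commitment $\pi_h(s)$ to each step and state. The PES paper uses ordinary commitments in its Section 3.1 and contingent ones in its equations (4.3) and (4.5), so we treat both.

**Response Model.** Given $x$ at $(h,s)$, the follower chooses $\nu\in\Delta(\mathcal B)$ to maximize
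$$\sum_b\nu_b\langle x^b,r_h(s,\cdot,b)\rangle+\frac1\eta\mathcal H_\alpha(\nu),\qquad \mathcal H_\alpha(\nu)=\frac{1-\sum_b\nu_b^\alpha}{\alpha(\alpha-1)}.$$
The function $-\mathcal H_\alpha$ is $1$-strongly convex on the simplex, since its Hessian is $\operatorname{diag}(\nu_b^{\alpha-2})$.

Let $\psi(t)=\max\{t,0\}^p$. For a vector $z$, define its *threshold* $\tau(z)$ and the distribution $\operatorname{ent}_p(z)$ by
$$\sum_b\psi(z_b-\tau(z))=1,\qquad \operatorname{ent}_p(z)_b=\psi(z_b-\tau(z)).$$
With $L=\eta/p$, the first-order conditions give
$$\nu(x)=\operatorname{ent}_p(z(x)),\qquad z_b(x)=L\langle x^b,r_h(s,\cdot,b)\rangle .\tag{3.1}$$
We call $z_b$ the *score* of $b$ and $g_b=z_b-\tau(z)$ its *margin*. Margins lie in $[-L,1]$.

### 3.2 Online Learning

The leader knows $\alpha$ and $\eta$, but not $(u,r,P)$. In episode $t$ she announces $\pi^t$, then observes the states, both players' actions and her own rewards. Let $J(\pi)$ be her expected return and $J^\star=\max_\pi J(\pi)$. Her regret is
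$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(J^\star-J(\pi^t)\big).$$
The minimax regret is the infimum over algorithms of the supremum over games of $\mathbb E\operatorname{Reg}(T)$. Define
$$\beta=\begin{cases}\max\{1,k/(2p)\}&\text{for ordinary commitments with }\alpha<2,\ \eta>\eta_c,\\ 1&\text{otherwise.}\end{cases}\tag{3.2}$$
Every rate in the table of Section 1 equals $T^{\beta/(1+\beta)}$.

## 4 Algorithm Framework: Testing after Estimation

### 4.1 Model Estimation

The leader replaces each reward $u_h$ by a Bernoulli variable $\hat u_h$ with the same mean, and sets $o_h=(\hat u_h,s_{h+1})$. A *model* is a pair $M=(r,Q)$, where $r$ takes values in $[0,1]$ and $Q_h(\cdot\mid s,a,b)$ is any law for $o_h$. Write $M_{h,s}(x)$ for the law of $(a,b,o)$ under commitment $x$. Write $\mathbb P^\pi$ for the trajectory law, and $d_h^\pi(s)$ for the probability that $s_h=s$. Bars denote the same objects in a reference model $\bar M$.

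We estimate each component by solving the following regression problem. An unknown $\theta^\star\in[0,1]^d$ generates observations $\omega_t\sim\operatorname{ent}_p(\Phi_t\theta^\star)$. The linear maps $\Phi_t$ are observed, may be chosen adaptively, and satisfy $\|\Phi_t\theta\|_\infty\le L\|\theta\|_\infty$. Our estimate $\bar\theta_t$ is the mean of
$$\mu_t(d\theta)\propto\mathbf 1\{\theta\in[0,1]^d\}\prod_{i<t}\operatorname{ent}_p(\Phi_i\theta)_{\omega_i}^{1/2}\,d\theta.\tag{4.1}$$

For $r_h(s,\cdot,\cdot)$, the map $\Phi_t$ is given by (3.1). For $Q_h(\cdot\mid s,a,b)$, use $p=L=1$, let $\Phi_t$ be the identity, and output $\operatorname{ent}_1(\bar\theta_t)$. This is well specified because $\operatorname{ent}_1$ fixes every probability vector. When a component is not visited, set $\Phi_t=0$ and draw a dummy observation. Together these estimates form a model $\bar M_t$.

### 4.2 Tests and Planning

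Let $\bar U_h,\bar W_h$ be the optimal action-value and state-value functions of $\bar M$. The gap of a commitment is
$$\Gamma_{h,s}(x)=\bar W_h(s)-\sum_b\bar\nu_b(x)\langle x^b,\bar U_h(s,\cdot,b)\rangle\in[0,H].$$
A commitment with gap zero is *greedy*. Telescoping the Bellman equation gives
$$\operatorname{gap}(\pi):=\bar J^\star-\bar J(\pi)=\sum_{h,s}\bar d_h^\pi(s)\Gamma_{h,s}(\pi_h(s)).\tag{4.2}$$

Let $\varepsilon$ be the largest power of two not exceeding $T^{-1/(1+\beta)}$. Let $\mathcal D=\{1,1/2,\dots,\varepsilon\}$ be the set of *levels*. Proposition 2 below supplies a distribution $\rho_{h,s,\delta}$ over test commitments for each level $\delta$.

For $w,\delta\in\mathcal D$, the *experiment* $(h,s,w,\delta)$ is the following random policy. Before step $h$, it follows a policy of least gap among those with $\bar d^\pi_h(s)\in[w,2w]$. At $(h,s)$ it uses $x\sim\rho_{h,s,\delta}$, drawn before the policy is announced. Everywhere else it is greedy. We omit the experiment if no policy has the required visit probability.

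**Algorithm 1** Testing after Estimation. For $t=1,\dots,T$:

1. Compute $\bar M_t$ from (4.1).
2. Form its experiments, and let $\gamma_i$ be the expected gap of experiment $i$.
3. Select experiment $i$ with probability $\dfrac{1}{H|\mathcal S||\mathcal D|^2}\cdot\dfrac{\varepsilon}{\varepsilon+\gamma_i}$. With the remaining probability, select a greedy policy.
4. Announce the resulting policy $\pi^t$ and record the trajectory.

## 5 Regret Analysis

### 5.1 Bounds for Estimation and Testing

Our tests rely on the reference being a Tsallis model itself, so an average of predicted response laws would not serve. The parameter mean in (4.1) meets this requirement and still has logarithmic error.

**Proposition 1.** *For $T\ge2$ and any adaptive choice of policies,*
$$\mathbb E\sum_{t=1}^TD^2(\mathbb P^{\pi^t},\bar{\mathbb P}_t^{\pi^t})\le C\log T.$$

**Proposition 2.** *There are constants $c_0,C$ with the following property. For each $\bar M$, $(h,s)$ and $\delta\in\mathcal D$, there is a finitely supported distribution $\rho_{h,s,\delta}$ on $\{x:\Gamma_{h,s}(x)\le C\delta\}$. Given any model $M$, let $\delta_{h,s}$ be the largest level $\delta$ such that*
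$$\mathbb E_{x\sim\rho_{h,s,\delta}}D^2(M_{h,s}(x),\bar M_{h,s}(x))>c_0\delta^{1+\beta},\tag{5.1}$$
*or zero if there is none. Then every commitment $x$ satisfies*
$$\|M_{h,s}(x)-\bar M_{h,s}(x)\|_1\le C(\varepsilon+\delta_{h,s})+\frac{\Gamma_{h,s}(x)}{2H}.\tag{5.2}$$

Both propositions are proved in Appendix C.

### 5.2 Theoretical Guarantee

**Theorem 1.** *Let $\alpha\in(1,2]$ and $\eta>0$. For either type of commitment, every game of Section 3, and $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(T)\le C\,T^{\beta/(1+\beta)}\log^3T.$$

The proof, given in Appendix B, has three steps.

**Step 1.** If the reference model underestimates the optimal value, Proposition 2 identifies a test that detects the error.

**Step 2.** An experiment reaches this test with a gap no larger, up to a constant, than the error it detects. Inverse gap weighting therefore selects it often enough.

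**Step 3.** Proposition 1 limits how much error can be detected over all episodes.

## 6 Case Study: A Hidden Follower Action

We now construct the games that force regret above $\sqrt T$. Assume ordinary commitments, $p>1$, $k\ge1$ and $\eta>\eta_c$. The last condition says that $L>g_0:=(m-1)^{-1/p}$. Put $\kappa=\min\{g_0,L-g_0\}/2$.

The leader earns $u(a,b)=\mathbf 1\{b=m\}$. Her actions beyond the first $k+1$ are copies of action $1$, so we may regard $x$ as a point of $\Delta([k+1])$. Give the first $m-1$ follower actions the scores
$$z_b(x)=\kappa x_b\quad(b\le k+1),\qquad z_b(x)=0\quad(k+1<b<m).$$
Let $\tau_0(x)$ be the threshold of these $m-1$ scores alone. It is smooth and strongly convex on the simplex, as we verify in Appendix D. For a center $y\in\Delta([k+1])$ and a depth $\lambda\in(0,\kappa]$, give action $m$ the affine score
$$z_m^y(x)=\tau_0(y)+\langle\nabla\tau_0(y),x-y\rangle+\lambda.\tag{6.1}$$

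Action $m$ is played only when $x$ is within $O(\sqrt\lambda)$ of $y$, and then with probability at most $\lambda^p$. Outside this cap, the response is the same as if action $m$ were absent. The leader must search among about $\lambda^{-k/2}$ caps, spending about $\lambda^{-p}$ episodes on each.

**Theorem 2.** *Let $\alpha\in(1,2]$ and $\eta>0$, and fix either type of commitment. There are constants $c,T_0$ such that, for every $T\ge T_0$ and every algorithm, some game of Section 3 has*
$$\mathbb E\operatorname{Reg}(T)\ge c\,T^{\beta/(1+\beta)}.$$
*This holds even if $u$ and $P$ are known and $H=|\mathcal S|=1$.*

The curvature of $\tau_0$ vanishes as $\alpha\uparrow2$, and so does the constant obtained from (6.1). This is why the exponent can jump at $\alpha=2$ although the response is continuous in $\alpha$.

## 7 Conclusion

Strong convexity of the follower's regularizer does not guarantee $\sqrt T$ regret. For finite Markov games with a myopic follower of known Tsallis order $\alpha\in(1,2]$ and known rationality, we determined the minimax exponent for both types of commitment. Our constants can be exponential in the numbers of actions, and Algorithm 1 requires nonconvex optimization. Sharp dependence on the game size, efficient algorithms and infinite state spaces are not settled here.

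## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript under review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. The sample complexity of Stackelberg games. *AISTATS*, 2025.

E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085, 2023.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

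R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*, 2016.

B. Peng, W. Shen, P. Tang, and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.

B. Peters, V. Niculae, and A. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.

O. Shisha and B. Mond. Bounds on differences of means. In *Inequalities*, Academic Press, 1967.

J. Wu, W. Shen, F. Fang, and H. Xu. Inverse game theory for Stackelberg games: The blessing of bounded rationality. arXiv:2210.01380, 2022.

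T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

G. Zhao, B. Zhu, J. Jiao, and M. Jordan. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.

## A Technical Lemmas

**Lemma 1 (Known geometric facts).** *Let $Y\subset\mathbb R^d$ lie in a ball of radius $R$.*

*(a) There is a set of at most $d$ points of $Y$, called a spanner, such that every point of $Y$ is a linear combination of them with coefficients in $[-2,2]$.*

*(b) For $\lambda\in(0,1]$, there is $N\subseteq Y$ with $|N|\le C_{d,R}\lambda^{-(d-1)/2}$ such that every point of $Y$ is within distance $\lambda$ of $\operatorname{conv}N$.*

*(c) Under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$.*

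Part (a) is due to Awerbuch & Kleinberg (2008): choose a basis from $Y$ whose absolute determinant is at least half the supremum, and apply Cramer's rule. For (b), Bronshtein & Ivanov (1975) give a polytope with $C_{d,R}\lambda^{-(d-1)/2}$ vertices within Hausdorff distance $\lambda/3$ of the closed convex hull of $Y$. Move each vertex by at most $2\lambda/3$ into $\operatorname{conv}Y$, and apply Carathéodory's theorem. Part (c) is the log-concave form of Grünbaum's inequality; see Lovász & Vempala (2007).

**Lemma 2.** *Let $p\ge1$.*

*(a) The threshold $\tau$ is convex, coordinatewise nondecreasing, and $1$-Lipschitz in $\|\cdot\|_\infty$.*

*(b) For any $t\in\mathbb R$, the numbers $\psi(z_b-t)-\operatorname{ent}_p(z)_b$ have a common sign. Their absolute values sum to $|\sum_b\psi(z_b-t)-1|$.*

*(c) For $g>0$ and $\ell\in\mathbb R$,*
$$|\psi(g+\ell)-\psi(g)|\ge g^{p-1}\min\{|\ell|,g\}.$$
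*If $|\ell|\le g$, the left side is at most $p(2g)^{p-1}|\ell|$.*

*Proof.* The epigraph of $\tau$ is the convex set $\{(z,t):\sum_b\psi(z_b-t)\le1\}$. Monotonicity is immediate, and together with $\tau(z+t\mathbf 1)=\tau(z)+t$ it gives the Lipschitz bound. Part (b) holds because $\psi$ is monotone. Part (c) follows from $|t^p-1|\ge|t-1|$ for $t\ge0$ and the mean value theorem. ∎

**Lemma 3.** *Suppose $z^1,\dots,z^N\in\mathbb R^m$ satisfy $D(\operatorname{ent}_p(z^i),q)\le\gamma$. Then every convex combination $z=\sum_iw_iz^i$ satisfies $D(\operatorname{ent}_p(z),q)\le3\sqrt m\,\gamma$.*

*Proof.* Adding multiples of $\mathbf 1$, assume $\tau(z^i)=0$ for all $i$. Fix $b$. Let $t_i=\psi(z_b^i)$, with minimum $t_-$ and maximum $t_+$. Since $\psi(z_b)\in[t_-,t_+]$, we have
$$|\sqrt{\psi(z_b)}-\sqrt{q_b}|\le\gamma.$$
We claim that
$$0\le\sum_iw_it_i-\psi(z_b)\le(\sqrt{t_+}-\sqrt{t_-})^2\le4\gamma^2.\tag{A.1}$$
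The first inequality is Jensen's, and the last follows from the hypothesis. The middle one is immediate if $t_-=0$.

Otherwise $\psi(z_b)$ is a power mean of the $t_i$, so it is at least their weighted harmonic mean $t_0$. Averaging $t_i+t_-t_+/t_i\le t_-+t_+$ gives the inequality of Shisha & Mond (1967):
$$\sum_iw_it_i-t_0\le t_-+t_+-\frac{t_-t_+}{t_0}-t_0\le(\sqrt{t_+}-\sqrt{t_-})^2.$$

Summing (A.1) over $b$ and using Lemma 2(b) gives $\|\operatorname{ent}_p(z)-\psi(z)\|_1\le4m\gamma^2$. Hence $D(\operatorname{ent}_p(z),\psi(z))\le2\sqrt m\,\gamma$. The triangle inequality finishes the proof. ∎

## B Proof of Theorem 1

Fix an episode and its reference model. Let
$$I=\mathbb E_\pi D^2(\mathbb P^\pi,\bar{\mathbb P}^\pi),$$
where $\pi$ is drawn as in Algorithm 1. We first prove that
$$J^\star-\bar J^\star\le C\varepsilon+C|\mathcal D|^2\varepsilon^{-\beta}I.\tag{B.1}$$

**Step 1.** Replacing the true model by the reference one step at a time gives
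$$J(\pi)-\bar J(\pi)\le H\sum_{h,s}\bar d_h^\pi(s)\,\|M_{h,s}(\pi_h(s))-\bar M_{h,s}(\pi_h(s))\|_1.$$
Apply this to a true optimal policy $\pi^\star$. By (4.2) and (5.2),
$$J^\star-\bar J^\star\le C(\varepsilon+\xi)-\tfrac12\operatorname{gap}(\pi^\star),\qquad \xi=\max_{h,s}\bar d_h^{\pi^\star}(s)\,\delta_{h,s}.\tag{B.2}$$
If $\xi\le\varepsilon$ or $J^\star\le\bar J^\star$, then (B.1) holds. Otherwise $\xi>\varepsilon$ and $\operatorname{gap}(\pi^\star)\le C\xi$.

**Step 2.** Let $(h,s)$ attain the maximum, and put $\delta=\delta_{h,s}\ge\xi$. Since $\bar d_h^{\pi^\star}(s)>\varepsilon$, some $w\in\mathcal D$ has $\bar d_h^{\pi^\star}(s)\in[w,2w]$. The experiment $(h,s,w,\delta)$ therefore exists. By (4.2), its expected gap is at most
$$\operatorname{gap}(\pi^\star)+2w\cdot C\delta\le C\xi.$$
It is selected with probability at least $c\varepsilon/(\xi|\mathcal D|^2)$.

Consider a policy $\pi$ of this experiment, and write $x=\pi_h(s)$, $d=d_h^\pi(s)$ and $\bar d=\bar d_h^\pi(s)$. By data processing, both
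$$\Big\|\sqrt{d\,M_{h,s}(x)}-\sqrt{\bar d\,\bar M_{h,s}(x)}\Big\|_2\quad\text{and}\quad\big|\sqrt d-\sqrt{\bar d}\big|$$
are at most $D(\mathbb P^\pi,\bar{\mathbb P}^\pi)$. The triangle inequality gives
$$\bar d\,D^2(M_{h,s}(x),\bar M_{h,s}(x))\le4D^2(\mathbb P^\pi,\bar{\mathbb P}^\pi).$$
Now use (5.1), $w\delta\ge\xi/2$, $\delta\ge\xi>\varepsilon$ and $\beta\ge1$:
$$I\ge\frac{c\varepsilon}{\xi|\mathcal D|^2}\,w\delta^{1+\beta}\ge\frac{c\varepsilon\xi^\beta}{|\mathcal D|^2}\ge\frac{c\varepsilon^\beta\xi}{|\mathcal D|^2}.$$
With (B.2), this proves (B.1).

**Step 3.** The selection probabilities ensure $\mathbb E_\pi\operatorname{gap}(\pi)\le\varepsilon$. Also $\bar J(\pi)-J(\pi)\le H\,D(\mathbb P^\pi,\bar{\mathbb P}^\pi)$. The expected regret of the episode is thus at most
$$C\varepsilon+C|\mathcal D|^2\varepsilon^{-\beta}I+H\sqrt I.$$
Summing over episodes, Proposition 1 and Cauchy–Schwarz give
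$$\mathbb E\operatorname{Reg}(T)\le C\big(\varepsilon T+\varepsilon^{-\beta}\log^3T+\sqrt{T\log T}\big).$$
The choice of $\varepsilon$ completes the proof. ∎

## C Proofs of the Estimation and Testing Bounds

### C.1 Proof of Proposition 1

Consider one regression problem, with $m'$ possible observations. Write $q_t^\theta=\operatorname{ent}_p(\Phi_t\theta)$, $q_t^\star=q_t^{\theta^\star}$ and
$$e_t=\mathbb E_{\theta\sim\mu_t}D^2(q_t^\theta,q_t^\star).$$

By Lemma 2(a), margins are concave in $\theta$. Each likelihood is therefore log-concave, and so is $\mu_t$. By Markov's inequality, the compact set $\{\theta\in[0,1]^d:D^2(q_t^\theta,q_t^\star)\le3e_t\}$ has mass at least $2/3>1-1/e$. By Lemma 1(c) and separation, its convex hull contains $\bar\theta_t$. Lemma 3 yields
$$D^2(q_t^{\bar\theta_t},q_t^\star)\le27m'e_t.\tag{C.1}$$

To bound $\sum_te_t$, define
$$Z_t=\int_{[0,1]^d}\prod_{i<t}\sqrt{q_i^\theta(\omega_i)/q_i^\star(\omega_i)}\,d\theta.$$
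Given the history just before $\omega_t$, the ratio $Z_{t+1}/Z_t$ has mean $1-e_t/2$. Jensen's inequality gives
$$\mathbb E\sum_te_t\le-2\,\mathbb E\log Z_{T+1}.$$
The logarithms are integrable because $\mathbb EZ_t\le1$ and because of the following lower bound.

Let $q_{\min}=\min_{t\le T}q_t^\star(\omega_t)$, so that $\mathbb E[1/q_{\min}]\le m'T$. The true margin of every observation is at least $q_{\min}^{1/p}\ge q_{\min}$. If
$$\|\theta-\theta^\star\|_\infty\le\zeta:=\frac{q_{\min}}{4(1+L)T},$$
then each such margin changes by at most $2L\zeta$, a relative change of at most $1/(2T)$. The integrand of $Z_t$ is then at least $(1-1/(2T))^{pT/2}\ge2^{-p/2}$. Hence $Z_t\ge2^{-p/2}\zeta^d$ for all $t\le T+1$, and $\mathbb E\sum_te_t\le C\log T$.

Finally, a trajectory contains $2H$ model-dependent draws, namely $b_h$ and $o_h$ for each $h$. Let $\mathbb P_i$ use the true model for the first $i$ draws and the reference for the rest. Then $D^2(\mathbb P_i,\mathbb P_{i-1})$ is the true expectation of the squared Hellinger error of draw $i$. Moreover,
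$$D^2(\mathbb P^\pi,\bar{\mathbb P}^\pi)\le2H\sum_{i=1}^{2H}D^2(\mathbb P_i,\mathbb P_{i-1}).$$
Summing (C.1) over episodes and components proves the proposition. ∎

### C.2 Proof of Proposition 2

Fix $\bar M$ and $(h,s)$, and drop these indices. All test sets below depend only on the reference model. Their guarantees hold for every true model. Write
$$\mathcal E(x)=\|M(x)-\bar M(x)\|_1,\qquad D(x)=D(M(x),\bar M(x)).$$

We first replace the unknown threshold by a quantity that is linear in the unknown rewards. Let $X_j$ be the set of commitments at which $j$ maximizes $\bar\nu$. For $x\in X_j$, define
$$\ell_{bj}=(z_b-z_j)-(\bar z_b-\bar z_j),\qquad \tilde g_{bj}=\bar g_b+\ell_{bj},\qquad \phi_{bj}=\psi(\tilde g_{bj})-\bar\nu_b.$$
The function $\ell_{bj}$ is linear in $x$, with coefficients bounded by $2L$. Also,
$$\tilde g_{bj}=g_b+\sigma_j,\qquad\text{where }\sigma_j=\bar g_j-g_j.$$

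Lemma 2(b) gives $\|\nu-\bar\nu\|_1\le2\sum_b|\phi_{bj}|$. Writing $Q_{ab}=Q(\cdot\mid a,b)$, we obtain
$$\mathcal E(x)\le2\sum_b|\phi_{bj}(x)|+\mathcal Q(x),\qquad \mathcal Q(x)=\sum_{a,b}\bar\nu_b(x)x_a^b\|Q_{ab}-\bar Q_{ab}\|_1.\tag{C.2}$$

Conversely, on $X_j$ we have $\bar g_j\ge m^{-1/p}$ and $|\sigma_j|\le1+L$. Thus $|\sigma_j|\le C\min\{|\sigma_j|,\bar g_j\}$. Lemma 2(c), and the fact that $\psi$ is Lipschitz on bounded sets, now give
$$|\sigma_j|\le C|\nu_j-\bar\nu_j|,\qquad |\phi_{bj}|\le|\nu_b-\bar\nu_b|+C|\sigma_j|\le CD(x).\tag{C.3}$$

The next lemma is the only place where the four regimes differ.

**Lemma 4.** *For each $j$ there is a set $V_j\subseteq X_j$ with the following properties.*

*(a) For each $x\in X_j$, there is a finitely supported random point $v\in V_j$ with $\mathbb E\Gamma(v)\le\Gamma(x)$ and $\phi_{bj}(x)\le\mathbb E\phi_{bj}(v)$ for all $b$.*

*(b) Fix $b$, $\delta\in(0,1]$ and $G>0$. Put $\lambda=\delta^{1/p}$ and*
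$$Y=\{v\in V_j:\Gamma(v)\le G,\ \bar\nu_b(v)\le\delta\}.$$
*There is a set $N_{bj}\subseteq\{x\in X_j:\Gamma(x)\le nG,\ \bar\nu_b(x)\le\delta\}$ of size at most $C\delta^{-\beta}$ such that*
$$\sup_Y\tilde g_{bj}\le C\max\Big\{\lambda,\ \max_{N_{bj}}\tilde g_{bj}\Big\}.$$
*The constants do not depend on $G$.*

*Proof.* If $Y$ is empty, take $N_{bj}$ empty.

**Case 1: ordinary commitments, $p>1$, $\eta>\eta_c$.** For $x\in X_j$, let $q=\bar\nu(x)$ and consider the fiber $F=\{x':\bar\nu(x')=q\}\subseteq X_j$. It is the polytope cut out by the $m-1$ constraints
$$\bar z_i(x')-\bar z_j(x')+q_j^{1/p}\ \begin{cases}=q_i^{1/p}&\text{if }q_i>0,\\ \le0&\text{if }q_i=0,\end{cases}\qquad i\ne j.\tag{C.4}$$
On $F$, the left side equals $\bar g_i(x')$. So $\Gamma$ and $\tilde g_{bj}$ are affine on $F$, and $\phi_{bj}$ is convex. Let $V_j$ consist of the vertices of all these fibers. Writing $x$ as an average of vertices proves (a).

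A vertex at which $t$ of the constraints (C.4) are tight has at most $t+1$ nonzero coordinates. Hence each $v\in Y$ is of one of two kinds:

- If $\bar g_b(v)<0$, constraint $b$ is slack. The support of $v$ has size at most $\min\{n,m-1\}=k+1$.
- Otherwise $0\le\bar g_b(v)\le\lambda$. The support has size at most $\min\{n,m\}\le k+2$.

Partition $Y$ by kind and support, and lift each point to $(v,\min\{\bar g_b(v),0\})$. Every lifted class is bounded and lies in an affine space of dimension at most $k+1$. For the second kind, this is because the last coordinate is zero.

Up to an error $\lambda$, the function $\tilde g_{bj}$ is a linear function of the lifted point with bounded coefficients. Apply Lemma 1(b) to each class. This gives $N_{bj}\subseteq Y$ of size at most $C\lambda^{-k/2}\le C\delta^{-\beta}$, with
$$\sup_Y\tilde g_{bj}\le\max_{N_{bj}}\tilde g_{bj}+C\lambda.$$

**Case 2: contingent commitments.** Define the fibers and $V_j$ as in Case 1. Part (a) follows in the same way. At a vertex $v$, each $v^i$ has at most two nonzero coordinates. Otherwise we could perturb $v^i$ in two opposite directions while preserving $\bar z_i$.

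Partition $Y$ by the supports of $v^b$ and $v^j$, and map $v$ to $(v^b,v^j,\bar g_b(v))$. Each class has affine dimension at most three, and $\tilde g_{bj}$ is linear in this image. Lemma 1(b) gives a suitable set of size $C\lambda^{-1}\le C\delta^{-1}$.

**Case 3: ordinary commitments, $p=1$.** For each $B\subseteq\mathcal B$ containing $j$, let $\tau_B=(\sum_{i\in B}\bar z_i-1)/|B|$. Define a cell by the inequalities
$$\bar z_j\ge\bar z_i\ge\tau_B\quad(i\in B),\qquad \bar z_i\le\tau_B\quad(i\notin B).$$
These polytopes cover $X_j$. On each of them the threshold is $\tau_B$. Thus $\bar g$ and $\bar\nu$ are affine, $\Gamma$ is quadratic, and $\phi_{bj}$ is convex.

Let $V_j$ be the union of those faces of cells on which $\Gamma$ is convex. This includes all vertices. Suppose $x$ lies in the relative interior of any other face. Then $\Gamma$ is concave along some line through $x$ in that face. Write $x$ as an average of the two points where this line meets the boundary of the face. This does not increase the mean of $\Gamma$ or decrease the mean of $\phi_{bj}$. Induction on the dimension proves (a).

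For (b), intersect a face on which $\Gamma$ is convex with $\{\bar g_b\le\delta\}$. If the resulting polytope $F$ is nonempty, expand $\Gamma$ around a minimizer over $F$:
$$\Gamma=l_0+\sum_{i=1}^{n-1}l_i^2\quad\text{on }F.$$
Here the $l_i$ are affine, and $l_0\ge0$ on $F$ by first-order optimality and $\Gamma\ge0$. The polytope
$$F'=\{x\in F:l_0(x)\le G,\ |l_i(x)|\le\sqrt G\text{ for }i\ge1\}$$
contains $F\cap\{\Gamma\le G\}$ and lies in $\{\Gamma\le nG\}$. Its number of vertices is bounded in terms of $n$ and $m$. The affine function $\tilde g_{bj}$ attains its maximum over $F'$ at a vertex. Let $N_{bj}$ collect these vertices over all the faces considered.

**Case 4: ordinary commitments, $\eta\le\eta_c$.** Here $L\le g_0=(m-1)^{-1/p}\le1$. Take $V_j=X_j$, so (a) is trivial.

Every margin is nonnegative. Indeed, a negative margin would make all others smaller than $L$, and the total probability would be less than $(m-1)L^p\le1$. So $0\le\bar g_b\le\lambda$ on $Y$. Also $\bar\nu_j\ge(1-\delta)/(m-1)$ on $Y$, and hence
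$$\tilde g_{bj}=z_b-z_j+\bar g_j\ge-L+(1-\delta)g_0\ge-\lambda.$$
Let $N_{bj}$ be a spanner of $Y$, and put $t=\max\{\lambda,\max_{N_{bj}}\tilde g_{bj}\}$. Then $|\ell_{bj}|\le2t$ on $N_{bj}$. By linearity, $\tilde g_{bj}\le\lambda+4nt$ on $Y$. ∎

We now turn these sets into a statistical test.

**Lemma 5.** *There are constants $c_0,C$ such that the following holds for all $\delta\in(0,1]$ and $G>0$. There is a finitely supported distribution $\rho$ on $\{\Gamma\le nG\}$ for which $\mathbb E_\rho D(x)^2\le c_0\delta^{1+\beta}$ implies, for all $b,j$:*

*(i) $\mathcal Q(x)\le C\delta$ whenever $\Gamma(x)\le G$;*

*(ii) $|\phi_{bj}(x)|\le C\delta$ whenever $x\in X_j$, $\Gamma(x)\le nG$ and $\bar\nu_b(x)>\delta$;*

*(iii) $\phi_{bj}(v)\le C\delta$ whenever $v\in V_j$ and $\Gamma(v)\le G$.*

*Proof.* Form a set $N_1$ from two kinds of commitments. For each $(a,b)$, include a maximizer of $\bar\nu_b(x)x_a^b$ over $\{\Gamma\le G\}$. For each $(b,j)$, include commitments whose images form a spanner of
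$$\{\bar g_b(x)^{p-1}x:\ x\in X_j,\ \Gamma(x)\le nG,\ \bar\nu_b(x)>\delta\}\subset\mathbb R^{nm}.$$
Let $N_2$ be the union of $N_1$ and the sets $N_{bj}$ of Lemma 4. Then $|N_1|\le C$ and $|N_2|\le C\delta^{-\beta}$.

Let $\rho$ be the equal mixture of the uniform distributions on $N_1$ and $N_2$. Since $\beta\ge1$, for small $c_0$ the hypothesis gives
$$D(v)\le C\sqrt{c_0}\,\delta\quad(v\in N_1),\qquad D(v)^2\le\delta\quad(v\in N_2).\tag{C.5}$$

(i) At the maximizer $v$ for $(a,b)$, the triangle inequality gives
$$\bar\nu_b(v)v_a^b\|Q_{ab}-\bar Q_{ab}\|_1\le2\mathcal E(v)\le4D(v)\le C\delta.$$
This bounds the corresponding term of $\mathcal Q(x)$.

(ii) Let $v$ be a spanner point for $(b,j)$. By (C.3) and (C.5), $|\phi_{bj}(v)|\le\delta/(2nm)$ when $c_0$ is small. Since $\bar g_b(v)^p>\delta$, Lemma 2(c) forces
$$\bar g_b(v)^{p-1}|\ell_{bj}(v)|\le\delta/(2nm).$$
For $x$ as in (ii), the spanner property gives
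$$\bar g_b(x)^{p-1}|\ell_{bj}(x)|\le\delta<\bar g_b(x)^p.$$
The upper bound in Lemma 2(c) therefore applies, and $|\phi_{bj}(x)|\le p2^{p-1}\delta$.

(iii) By (ii), it suffices to consider the set $Y$ of Lemma 4(b). Fix $v\in N_{bj}$, and evaluate all quantities at $v$. Let $B=\{j\}\cup\{i:\bar\nu_i>\delta\}$. By (C.5), every $i$ with $\bar\nu_i\le\delta$ has $\nu_i\le4\delta$. Therefore
$$\Big|\sum_{i\in B}(\nu_i-\bar\nu_i)\Big|\le4m\delta.$$
Using (ii) and $\phi_{jj}=0$, we get
$$\Big|\sum_{i\in B}\big(\psi(g_i+\sigma_j)-\nu_i\big)\Big|\le C\delta.$$
The summands have a common sign, and summand $j$ equals $\bar\nu_j-\nu_j$. Hence $|\bar\nu_j-\nu_j|\le C\delta$, and (C.3) gives $|\sigma_j|\le C\delta\le C\delta^{1/p}$.

Since also $\nu_b\le4\delta$, we have $\tilde g_{bj}=g_b+\sigma_j\le C\delta^{1/p}$ on $N_{bj}$. Lemma 4(b) extends this bound to $Y$. There, $\phi_{bj}\le\psi(\tilde g_{bj})\le C\delta$. ∎

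*Proof of Proposition 2.* Let $K\ge H$ be a constant to be chosen. At level $\delta$, use the distribution of Lemma 5 with $G=K\delta$. If $\delta_{h,s}=1$, then (5.2) follows from $\mathcal E\le2$.

Otherwise, put
$$R(x)=\varepsilon+\delta_{h,s}+\Gamma(x)/K.$$
Let $\delta(x)$ be the smallest level that exceeds $\delta_{h,s}$ and is at least $\Gamma(x)/K$. It exists because $\Gamma\le K$, and it is at most $2R(x)$. The conclusions of Lemma 5 hold at this level.

Fix $x\in X_j$, and take the random point $v$ of Lemma 4(a). Applying Lemma 5(iii) at each level $\delta(v)$ gives
$$\phi_{bj}(x)\le\mathbb E\phi_{bj}(v)\le C\,\mathbb ER(v)\le CR(x).$$
For the other direction, apply Lemma 5(ii) if $\bar\nu_b(x)>\delta(x)$. If not, use $-\phi_{bj}(x)\le\bar\nu_b(x)\le\delta(x)$. In both cases $|\phi_{bj}(x)|\le CR(x)$.

By Lemma 5(i) and (C.2), $\mathcal E(x)\le C_1R(x)$ for a constant $C_1\ge1$ that does not depend on $K$. Taking $K=2HC_1$ proves (5.2). ∎

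## D Proof of Theorem 2

It suffices to take $H=|\mathcal S|=1$. Additional states and steps can be given zero rewards and known transitions. We prove the bound $c\sqrt T$ in every regime, and then the bound $cT^{k/(k+2p)}$ under the assumptions of Section 6. By (3.2), these imply the theorem.

### D.1 The Square-Root Bound

Let $u(a,b)=\mathbf 1\{b=1\}$. In game $i\in\{1,2\}$, let $r(a,b)=\lambda\mathbf 1\{a=i,b=1\}$. The follower plays action $1$ with probability $f(L\lambda x_i^1)$ and splits the rest equally. Near zero, $f$ is determined by
$$f(t)^{1/p}-\Big(\frac{1-f(t)}{m-1}\Big)^{1/p}=t.$$
So $f$ is smooth there, with $f(0)=1/m$ and $f'(0)>0$.

For small $\lambda$, commitment $x$ has regret at least $c\lambda(1-x_i^1)$ in game $i$. The Kullback–Leibler divergence between the two games is at most $C\lambda^2$ per episode. Taking $\lambda=c/\sqrt T$, Pinsker's inequality bounds the total variation distance between the full histories by $1/2$.

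Let $S_i\in[0,1]$ be the time average of $x_i^1$. Since $S_1+S_2\le1$, we have $\mathbb E_1S_1+\mathbb E_2S_2\le3/2$. In one of the games, the expected regret is therefore at least $c\lambda T/4$, which is of order $\sqrt T$.

### D.2 The Hidden-Action Bound

**Curvature.** Let $g_b=z_b-\tau_0$ for $b<m$. These scores lie in $[0,\kappa]$, so Lemma 2(a) gives
$$\tau_0\in[-g_0,\kappa-g_0],\qquad g_b\in[g_0/2,3g_0/2].$$
By the implicit function theorem, $\tau_0$ is smooth. Differentiate $\sum_{b<m}g_b^p=1$ twice along a direction $w\in\mathbb R^{k+1}$ with $\sum_bw_b=0$:
$$\dot\tau_0=\frac{\sum_bg_b^{p-1}\dot z_b}{\sum_bg_b^{p-1}},\qquad \ddot\tau_0=(p-1)\frac{\sum_bg_b^{p-2}(\dot z_b-\dot\tau_0)^2}{\sum_bg_b^{p-1}}.\tag{D.1}$$
We have $\sum_{b\le k+1}(\kappa w_b-\dot\tau_0)^2\ge\kappa^2\|w\|_2^2$. As $p>1$, the function $\tau_0$ is strongly convex. Hence, for a constant $\mu>0$,
$$z_m^y(x)-\tau_0(x)\le\lambda-\mu\|x-y\|_2^2.\tag{D.2}$$

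**Validity of the rewards.** The first formula in (D.1) gives $|\langle\nabla\tau_0(y),x-y\rangle|\le\kappa$. Thus $z_m^y\in[-g_0-\kappa,-g_0+3\kappa]$. All scores lie in $[-g_0-\kappa,\kappa]$, an interval of length at most $L$. With $\mathbf e_a$ denoting the pure commitment to $a$, set
$$r(a,b)=\frac{z_b(\mathbf e_a)+g_0+\kappa}{L}\in[0,1].$$
Since the scores are affine, these rewards reproduce them up to a common constant, which does not affect the response.

**Responses.** Let $\nu^y$ be the response in the game with center $y$. Let $\nu^0$ be the response with action $m$ removed. Adding an action can only raise the threshold. With $B_y=\{x:\|x-y\|_2<\sqrt{\lambda/\mu}\}$, (D.2) gives
$$\nu_b^y(x)\le\nu_b^0(x)\quad(b<m),\qquad \nu_m^y(x)\le\lambda^p\mathbf 1\{x\in B_y\}.\tag{D.3}$$

At $x=y$, suppose the threshold rose by at least $\lambda/2$. By Lemma 2(c), action $1$ would lose probability at least $(g_0/2)^{p-1}\lambda/2$. But the total loss equals $\nu_m^y(y)\le\lambda^p$. For small $\lambda$ this is a contradiction, since $p>1$. Therefore
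$$J^\star\ge\nu_m^y(y)\ge(\lambda/2)^p.\tag{D.4}$$

**Search.** The simplex has dimension $k$, so there are $N\ge c\lambda^{-k/2}$ centers with disjoint balls $B_y$. Run the algorithm against $\nu^0$, and let $x_t$ be its commitments. Some center $y$ satisfies
$$\sum_{t=1}^T\mathbb P_0(x_t\in B_y)\le T/N.$$
By (D.3), on histories that do not contain action $m$, the likelihood ratio of $\mathbb P_y$ to $\mathbb P_0$ is at most one. Summing over the first time action $m$ appears gives
$$\mathbb P_y(\text{action }m\text{ appears by time }T)\le\sum_{t=1}^T\mathbb E_0\,\nu_m^y(x_t)\le\frac{T\lambda^p}{N}.$$

Choose $\lambda=c_1T^{-2/(k+2p)}$, with $c_1$ small enough that the right side is at most $2^{-p-2}$. For large $T$, the depth $\lambda$ meets the earlier smallness conditions, and $T\lambda^p\ge1$.

After its first appearance, action $m$ still has probability at most $\lambda^p$ in each episode. The leader's expected total reward is thus at most
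$$2^{-p-2}(1+T\lambda^p)\le2^{-p-1}T\lambda^p.$$
Comparing with (D.4),
$$\mathbb E_y\operatorname{Reg}(T)\ge2^{-p-1}T\lambda^p=c\,T^{k/(k+2p)}.\qquad∎$$
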